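# Convergence Rates for Parameter Estimation in Seminorm Regularization Models with I-Divergence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ADMM, with exactly solved subproblems, for minimizing a seminorm $\|Lx\|$ over $x\ge0$ subject to $D(b,Hx)\le\tau$, where $D$ is the I-divergence. Teuber, Steidl and Chan proved that for positive data this algorithm generates parameters $\lambda_k$ which converge to the regularization parameter $\hat\lambda$ of the associated penalized problem. We quantify this convergence, allowing zero counts and arbitrary matrices $H\in\mathbb R^{l,n}$, $L\in\mathbb R^{m,n}$. We assume only that the constraint is strictly feasible and that no feasible point lies in the kernel of $L$. For every norm the errors $\lambda_k-\hat\lambda$ are square summable and of order $o(k^{-1/4-1/(4(d+1))})$, where $d=l+m+n$. For polyhedral norms they decay linearly. Conversely, for each $n\ge9$ we construct one problem with $d=4n-4$ and a specially designed norm whose error infinitely often exceeds $k^{-1/4-1/(n-4)}$, up to a logarithmic factor. Thus $1/4$ is the best exponent valid in all dimensions, and for these sizes the optimal exponent is $1/4+\Theta(1/n)$.

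## 1 Introduction

Variational regularization recovers a signal from indirect, noisy data $b$ by balancing data fidelity against regularity. For photon counts or multiplicative noise a standard model is

$$(P_{2,\lambda})\qquad \operatorname*{argmin}_{x\ge0}\ \{\|Lx\|+\lambda D(b,Hx)\},\qquad\lambda\ge0,$$

where $D$ is the I-divergence and $\|\cdot\|$ is a norm. A good weight $\lambda$ is hard to guess, whereas the noise statistics suggest a value $\tau$ for the divergence [2]. This leads to

$$(P_{1,\tau})\qquad \operatorname*{argmin}_{x\ge0}\ \{\|Lx\|\ \text{ subject to }\ D(b,Hx)\le\tau\}.$$

Carlavan and Blanc-Féraud [3] treated such problems by the alternating direction method of multipliers (ADMM). Each step projects onto a level set of $D(b,\cdot)$, and this projection produces a multiplier $\lambda_k$. Teuber, Steidl and Chan [11, Theorem 4.2] showed that $\lambda_k$ tends to the unique $\hat\lambda$ for which the limit of the iterates also solves $(P_{2,\hat\lambda})$. They assume $b>0$ and $\mathcal N(H)\cap\mathcal N(L)=\{0\}$, give no rate, and list the case $b\ge0$ as open. A computational comparison with root finding for the discrepancy equation is given in [13].

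The closest rate result known to us is due to Davis and Yin [6, Theorem 2.1]. For Douglas–Rachford splitting with a strongly convex term, they prove that the errors are square summable and that the last iterate has error $o(k^{-1/4})$. They leave open whether the best-iterate order $o(k^{-1/2})$ holds for the whole sequence. Sharp ADMM bounds for objective values and residuals, based on examples which depend on the number of iterations, can be found in [4, 12]. These results do not concern $\lambda_k$, and $(P_{1,\tau})$ has no strongly convex term.

We work under the single assumption (3) below, which says that $\tau$ lies in the nontrivial range. With $H\in\mathbb R^{l,n}$, $L\in\mathbb R^{m,n}$ and $d=l+m+n$, we prove the following.

- The theorem of [11] holds for $b\ge0$ and without the kernel condition. Moreover, $\sum_k(\lambda_k-\hat\lambda)^2<\infty$ and $|\lambda_k-\hat\lambda|=o(k^{-1/4-1/(4(d+1))})$. For polyhedral norms the convergence is linear (Theorem 4.1).
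- For each $n\ge9$ there is a fixed problem, with $l=n$, $m=2n-4$ and a specially constructed norm, for which no exponent above $1/4+1/(n-4)$ is valid (Theorem 5.1). It satisfies all hypotheses of [11] and uses their initialization.

The main new points are the gain over the exponent $1/4$, which comes from a recurrence argument, and the lower bound along a single infinite run. The homogeneity identity we use extends [11, Lemma 3.3]. The summation argument follows [6], and the polyhedral case follows the error bound technique of Luo and Tseng [8]. Slow rotations are known hard instances for splitting methods [1, 5]. We combine them with a gliding hump construction.

Section 2 fixes the notation and describes the projection. Section 3 identifies $\hat\lambda$. The rates are proved in Section 4 and their sharpness in Section 5. Section 6 concludes, and the Appendix collects auxiliary facts.

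## 2 Notation and Basic Relations

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $1$ for a vector of ones, $\iota_C$ for the indicator function and $N_C$ for the normal cone. Products and quotients of vectors are componentwise.

Let $b\in\mathbb R^l$, $b\ge0$. Set $S:=\{i:b_i>0\}$ and $\Pi:=\{t\in\mathbb R^l:t_i\ge0\text{ for }i\notin S\}$. Define

$$D_0(t):=\sum_{i\in S}b_i\log\frac{b_i}{t_i}+\langle1,t-b\rangle\quad\text{if }t_S>0,$$

and $D_0(t):=+\infty$ otherwise. The I-divergence is $D(b,\cdot):=D_0+\iota_\Pi$. We have $\nabla D_0(t)=1-b/t$, where $b_i/t_i:=0$ for $i\notin S$.

For $\tau>0$ the set $B:=\{t:D(b,t)\le\tau\}$ is convex and compact. Since $b\in\Pi$ and $D_0(b)<\tau$, it follows from [10, Corollary 23.7.1, Theorem 23.8] that

$$N_B(t)=\{\mu\nabla D_0(t)+\nu:\ \mu\ge0,\ \mu(D_0(t)-\tau)=0,\ \nu\in N_\Pi(t)\},\qquad t\in B.\tag{1}$$

Here $t_i\nu_i=0$ for all $i$.

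### 2.2 Least Squares – I-Divergence Problems

For $a\in\mathbb R^l$ and $\mu\ge0$ put $t(a,\mu):=\frac12\big(a-\mu+\sqrt{(a-\mu)^2+4\mu b}\big)$. The next lemma extends [11, Lemma 2.2] to zero counts.

**Lemma 2.1.** *Let $t$ be the projection of $a$ onto $B$. The coefficient $\mu=\mu(a)$ in the representation (1) of $a-t$ is unique and continuous in $a$, and $t=t(a,\mu)$. It vanishes if $D(b,\max\{a,0\})\le\tau$. Otherwise it is the unique positive solution of $D(b,t(a,\mu))=\tau$.*

*Proof.* Multiplying $a-t=\mu\nabla D_0(t)+\nu$ by $t$ gives

$$\mu(t-b)=t(a-t).\tag{2}$$

If $t\ne b$, this determines $\mu$ as a continuous function near $a$. If $t=b$, the constraint $D_0\le\tau$ is inactive for all nearby projections, so $\mu=0$ near $a$.

For $i\in S$, the number $t_i$ is the positive root of (2). For $i\notin S$ we have $t_i=\max\{a_i-\mu,0\}$. Hence $t=t(a,\mu)$.

If $\max\{a,0\}\in B$, then this point is the projection and (2) yields $\mu=0$. Otherwise $\mu>0$ and the constraint is active. Any positive solution of the stated equation satisfies the optimality condition of the projection, and therefore equals $\mu(a)$. ∎

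## 3 Seminorm – I-Divergence Problems

Let $H\in\mathbb R^{l,n}$ and $L\in\mathbb R^{m,n}$ be arbitrary. With $\inf\emptyset=+\infty$, we assume throughout that

$$\tau_0:=\inf_{x\ge0}D(b,Hx)\ <\ \tau\ <\ \tau_L:=\inf_{x\ge0,\ Lx=0}D(b,Hx).\tag{3}$$

For $y=(y_1,y_2,y_3)\in\mathbb R^l\times\mathbb R^m\times\mathbb R^n=\mathbb R^d$ set

$$f(y):=\iota_B(y_1)+\|y_2\|+\iota_{\mathbb R^n_{\ge0}}(y_3),\qquad Ax:=(Hx,Lx,x).$$

We call $(x,p)$ a *primal-dual solution* if $p\in\partial f(Ax)$ and $A^{\mathrm T}p=0$.

Let $p\in\partial f(y)$, and let $\lambda$ be the coefficient of $p_1$ in (1). Then $\langle p_1,y_1\rangle=\lambda\langle1,y_1-b\rangle$, $\langle p_2,y_2\rangle=\|y_2\|$ and $\langle p_3,y_3\rangle=0$. Adding these gives

$$\lambda\langle1,b-y_1\rangle=\|y_2\|-\langle p,y\rangle.\tag{4}$$

**Theorem 3.1.** *Under (3), problem $(P_{1,\tau})$ is solvable with optimal value $\hat v>0$. Its solutions are the first components of the primal-dual solutions. There is $\hat\lambda>0$ such that each solution $x$ solves $(P_{2,\lambda})$ exactly for $\lambda=\hat\lambda$, and*

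$$D(b,Hx)=\tau,\qquad\hat\lambda\langle1,b-Hx\rangle=\hat v.$$

*For every primal-dual solution, the coefficient of $p_1$ in (1) is $\hat\lambda$.*

*Proof.* The cone $\{(Hx,Lx):x\ge0\}$ is finitely generated, hence closed, and $B$ is compact. So the minimum is attained. It is positive because $\tau<\tau_L$.

Since $\tau>\tau_0$, some $x\ge0$ satisfies $Hx\in\Pi$ and $D_0(Hx)<\tau$. The sets $\Pi$ and $\mathbb R^n_{\ge0}$ are polyhedral. The sum and chain rules [10, Theorems 23.8, 23.9] therefore give the primal-dual characterization.

Take a primal-dual solution $(x,p)$ with coefficient $\hat\lambda$. By (4), $\hat\lambda\langle1,b-Hx\rangle=\hat v$. Thus $\hat\lambda>0$ and $D(b,Hx)=\tau$. Moreover, $p_1\in\hat\lambda\,\partial D(b,\cdot)(Hx)$, so $x$ solves $(P_{2,\hat\lambda})$ with value $\hat v+\hat\lambda\tau$. Every other solution of $(P_{1,\tau})$ has at most this penalized value, and so solves $(P_{2,\hat\lambda})$ as well.

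Finally, suppose that a solution $\tilde x$ of $(P_{1,\tau})$ solves $(P_{2,\lambda})$. Differentiating $s\mapsto s\hat v+\lambda D(b,sH\tilde x)$ at $s=1$ gives $\lambda\langle1,b-H\tilde x\rangle=\hat v$. This determines $\lambda$. Hence $\lambda=\hat\lambda$, and $\hat\lambda$ does not depend on the chosen pair. ∎

## 4 Minimization and Parameter Estimation by ADMM

### 4.1 The Algorithm and Its Rates

The following is Algorithm I of [11], with the projection taken from Lemma 2.1.

**Algorithm I.** Choose $y^0,q^0\in\mathbb R^d$ and $\gamma>0$. For $k=0,1,\dots$ compute

$$\begin{aligned}x^{k+1}&=\operatorname*{argmin}_x|Ax-y^k+q^k|^2,& z^{k+1}&=Ax^{k+1}+q^k,\\ y^{k+1}&=\operatorname{prox}_{f/\gamma}(z^{k+1}),& q^{k+1}&=z^{k+1}-y^{k+1},\qquad\lambda_{k+1}=\gamma\,\mu(z_1^{k+1}).\end{aligned}$$

For $l=n$, the *standard initialization* of [11] is $y^0=Ab$, $q^0=0$.

**Theorem 4.1.** *Let $b\ge0$ and assume (3). For every norm, every $\gamma>0$ and every initialization, $(x^k,y^k,q^k,\lambda_k)$ converges to $(\hat x,A\hat x,\hat q,\hat\lambda)$. Here $(\hat x,\gamma\hat q)$ is a primal-dual solution, so $\hat x$ solves $(P_{1,\tau})$ and $(P_{2,\hat\lambda})$. Furthermore:*

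*i) With $d=l+m+n$,*
$$|\lambda_k-\hat\lambda|+|(y_1^k-H\hat x)_S|=o\Big(k^{-\frac14-\frac1{4(d+1)}}\Big).$$

*ii) We have $\sum_k(\lambda_k-\hat\lambda)^2<\infty$ and $\frac1k\sum_{i=1}^k\lambda_i-\hat\lambda=o(k^{-1/2})$.*

*iii) If the norm is polyhedral, then all sequences in Algorithm I converge R-linearly.*

### 4.2 Local Estimates

Replacing $(\|\cdot\|,\gamma)$ by $(\|\cdot\|/\gamma,1)$ leaves $x^k,y^k,q^k$ unchanged and divides $\lambda_k$ and $\hat\lambda$ by $\gamma$. We therefore take $\gamma=1$ in all proofs.

Let $P$ be the orthogonal projector onto $V:=\mathcal R(A)$, and let $P^\perp:=I-P$. To $z\in\mathbb R^d$ we associate

$$y:=\operatorname{prox}_f(z),\quad q:=z-y\in\partial f(y),\quad t:=y_1,\quad\lambda(z):=\mu(z_1),$$

$$Tz:=Py+P^\perp q,\qquad r(z):=|z-Tz|=|P^\perp y+Pq|.$$

Since $Ax^{k+1}=P(y^k-q^k)$, we have $z^{k+1}=Tz^k$ for $k\ge1$. This is the Douglas–Rachford form of ADMM [7]. The fixed points of $T$ are the points $Ax+p$ with $(x,p)$ a primal-dual solution. By Lemma A.1 and the monotonicity of $\partial f$, the map $T$ is nonexpansive.

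**Lemma 4.2.** *Let $\hat z$ be a fixed point of $T$. There are a ball $\mathcal U$ around $\hat z$ and $C>0$ such that for $z,\tilde z\in\mathcal U$,*

$$|t_S-\tilde t_S|^2\le C\langle y-\tilde y,q-\tilde q\rangle\le C|z-\tilde z|\,(r(z)+r(\tilde z)),\tag{5}$$

$$|\lambda(z)-\hat\lambda|+|\langle1,t-\hat t\rangle|\le C\big(|t_S-\hat t_S|+r(z)\big).\tag{6}$$

*If the norm is polyhedral, we may also require $\operatorname{dist}(z,\operatorname{Fix}T)\le Cr(z)$ on $\mathcal U$.*

*Proof.* By continuity, $\lambda(z)\ge\hat\lambda/2$ near $\hat z$. Hence $D_0(t)=D_0(\tilde t)=\tau$. On the compact set $B$, the second derivatives $b_i/t_i^2$, $i\in S$, are bounded below. Thus, for some $c>0$,

$$\langle q_1,t-\tilde t\rangle\ge\lambda(z)\langle\nabla D_0(t),t-\tilde t\rangle\ge c|t_S-\tilde t_S|^2.$$

Add the same inequality with $z$ and $\tilde z$ interchanged, and use monotonicity in the other two blocks. This gives the first part of (5). The second part follows from Lemma A.1 and nonexpansiveness.

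Write $r:=r(z)$ and $E:=|t_S-\hat t_S|$. The quantities $\langle q,y\rangle$, $\langle q,\hat y\rangle$ and $\langle\hat q,y\rangle$ are $O(r)$, and $\langle\hat q,\hat y\rangle=0$. The subgradient inequalities

$$\langle\hat q,y-\hat y\rangle\le\|y_2\|-\hat v\le\langle q,y-\hat y\rangle$$

and (4) now yield $\lambda(z)\langle1,b-t\rangle=\hat v+O(r)$. By Theorem 3.1 this reads

$$(\lambda(z)-\hat\lambda)\,\hat v/\hat\lambda=\lambda(z)\langle1,t-\hat t\rangle+O(r).$$

From $D_0(t)=D_0(\hat t)$ we get $\langle1,t-\hat t\rangle=\sum_{i\in S}b_i\log(t_i/\hat t_i)=O(E)$. This proves (6).

Now let the norm be polyhedral, and put $f_0(y):=\iota_\Pi(y_1)+\|y_2\|+\iota_{\mathbb R^n_{\ge0}}(y_3)$. For $h=(h_1,\dots,h_4)$ let $\mathcal M(h)$ be the set of all $(y,q)$ with

$$q-(\hat\lambda\nabla D_0(\hat t)+h_1,0,0)\in\partial f_0(y),\quad P^\perp y+Pq=h_2,\quad(y_1-\hat t)_S=h_3,\quad\langle1,y_1-\hat t\rangle=h_4.$$

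The graph of $\mathcal M$ is a finite union of polyhedra, and $(\hat y,\hat q)\in\mathcal M(0)$. If $(y,q)\in\mathcal M(0)$, then $D_0$ and $\nabla D_0$ take the same values at $y_1$ as at $\hat t$. Hence $y+q\in\operatorname{Fix}T$.

By (6), the pair associated with $z$ lies in $\mathcal M(h)$ for some $h=O(E+r)$. Lemma A.2 gives $\operatorname{dist}(z,\operatorname{Fix}T)\le C(E+r)$. By (5), all fixed points near $\hat z$ have the same $t_S$. Applying (5) to $z$ and its nearest fixed point therefore gives $E^2\le Cr\operatorname{dist}(z,\operatorname{Fix}T)$. The last two inequalities imply the claim after shrinking $\mathcal U$. ∎

### 4.3 Proof of Theorem 4.1

1\. *Convergence.* The residuals $r_k:=r(z^k)$ are nonincreasing. For each fixed point $\tilde z$, Lemma A.1 gives

$$|z^{k+1}-\tilde z|^2+r_k^2+2\langle y^k-\tilde y,q^k-\tilde q\rangle=|z^k-\tilde z|^2.\tag{7}$$

Hence $z^k$ is bounded and $r_k\to0$. Any cluster point $\hat z$ is a fixed point, and (7) implies $z^k\to\hat z$. The other sequences converge by continuity and the injectivity of $A$. Theorem 3.1 identifies their limits.

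2\. *Summability.* Put $E_k:=|t_S^k-\hat t_S|$. For large $j$, (5) and (7) yield

$$\sum_{i\ge j}r_i^2\le|z^j-\hat z|^2,\qquad\sum_{i\ge j}E_i^2\le C|z^j-\hat z|^2.\tag{8}$$

With (6), this proves square summability. For the means, split off a fixed initial segment and apply the Cauchy–Schwarz inequality to the rest. This proves ii).

3\. *Recurrence.* Let $k$ be large, $j:=\lfloor k/3\rfloor$, $\rho:=|z^j-\hat z|$ and $0<\delta\le1$. For $2j\le i\le k$ we have $|z^i-\hat z|\le\rho$ and $r_i\le\rho/\sqrt j$.

A ball of radius $\rho$ in $\mathbb R^d$ can be covered by at most $(3/\delta)^d$ balls of radius $\delta\rho$. So there is a set $I\subset\{2j,\dots,k\}$ of at least $j(\delta/3)^d$ indices whose iterates have mutual distances at most $2\delta\rho$. Shift $I$ forward by $k-\max I$. Since $T$ is nonexpansive, every index $i$ of the shifted set satisfies $|z^i-z^k|\le2\delta\rho$.

By (8), one of these indices satisfies $E_i^2\le C\rho^2/(j\delta^d)$. Applying (5) to $z^i$ and $z^k$ gives

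$$E_k^2\le2E_i^2+2|t^k_S-t^i_S|^2\le C\rho^2\Big(\frac1{j\delta^d}+\frac\delta{\sqrt j}\Big).$$

Choose $\delta:=j^{-1/(2(d+1))}$. Then $E_k\le C\rho\,j^{-1/4-1/(4(d+1))}$. Since $\rho\to0$ and $r_k\le\rho/\sqrt j$, assertion i) follows from (6).

4\. *Polyhedral norms.* Let $\delta_k:=\operatorname{dist}(z^k,\operatorname{Fix}T)$. For large $k$, (7) and Lemma 4.2 give $\delta_{k+1}^2\le\delta_k^2-r_k^2\le(1-C^{-2})\delta_k^2$. By (7) we also have $|z^k-\hat z|\le2\delta_k$. Together with (6), this proves iii). ∎

## 5 Sharpness of the Rates

**Theorem 5.1.** *Let $n\ge9$, $l=n$, $m=2n-4$ and $\gamma>0$. There are data $b>0$, a nonnegative $H$ without zero rows, an injective $L$, a bound $\tau$ satisfying (3), and a norm on $\mathbb R^m$ with the following property. For Algorithm I with the standard initialization, there are infinitely many $k$ such that*

$$|\lambda_i-\hat\lambda|>\gamma\,\frac{k^{-\frac14-\frac1{n-4}}}{(\log k)^2}\qquad\text{for all integers }i\text{ with }k-\frac{\sqrt k}{\log k}\le i\le k.\tag{9}$$

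*In particular, $\sum_i|\lambda_i-\hat\lambda|^p=\infty$ for $0<p<2-8/n$.*

**Corollary 5.2.** *For $n\ge9$, let $\alpha_n$ be the supremum of all $\alpha$ such that $|\lambda_k-\hat\lambda|=O(k^{-\alpha})$ for every problem with $l=n$, $m=2n-4$ satisfying (3). Then*

$$\frac14+\frac1{16n-12}\le\alpha_n\le\frac14+\frac1{n-4}.$$

The corollary combines Theorems 4.1 and 5.1. In the construction, the iterates carry $n-4$ slow rotations with very different frequencies. These do not affect $\lambda_k$ until their phases align. A slowly drifting coordinate, the clock, then allows us to repeat the effect on a smaller scale.

### 5.1 The Test Problem

By scaling we may take $\gamma=1$. Let $M:=n-4\ge5$ and $\beta:=1/20$. Choose an orthogonal matrix $Q$ of size $M+2$ with $Q1=(\sqrt{M+2},0,\dots,0)$. Set

$$b:=1,\qquad\tau:=\log2-\tfrac12,\qquad Hx:=(x_1/2,x_2,\dots,x_2),$$

$$Lx:=\big(x_1,\ x_2-x_1,\ Q(x_3,\dots,x_n),\ 0_M\big).$$

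Then $\tau_0=0$ and $\tau_L=\infty$. We write elements of $\mathbb R^m$ as $(u,w)$ with

$$w=(e,\omega,\xi,\eta)\in\mathbb R\times\mathbb R^2\times\mathbb R^M\times\mathbb R^M.$$

Thus $(\omega,\xi)$ corresponds to $Q(x_3,\dots,x_n)$, and $\eta$ to the zero rows of $L$.

Put $|G|:=\max_{|w|\le1}|G(w)|$. We consider sublinear functions $G$ with

$$|G|<\frac1{100\sqrt n},\qquad G(w)+G(-w)>0\ \ (w\ne0),\qquad G(e,\omega,\xi,0)\ge0.\tag{10}$$

Each of them defines a norm

$$\|(u,w)\|_G:=\max\{\beta u+G(w),\,-\beta u+G(-w)\}.$$

Feasible points satisfy $x_1\ge1$, so $\|Lx\|_G\ge\beta$, with equality at $x=(1,1,0,\dots,0)$. Hence every solution has $x_1=x_2=1$ and $Hx=\hat t:=(\frac12,1,\dots,1)$. Theorem 3.1 gives $\hat\lambda=2\beta$, independently of $G$.

For any sublinear $G$, let $T_G$ be the map $T$ with $f$ replaced by $\iota_B(y_1)+\beta u+G(w)$. We call the component $w$ of $y$ the *proximal point*. The standard initialization gives $z^1=A1$.

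Under (10), $T_G$ agrees with $T$ on $\Omega:=\{z:|z-z^1|\le1/2\}$. Indeed, on $\Omega$ we have $z_3>0$, $u\ge1/2-\beta$ and $|w|\le2\sqrt n$. So $\beta u>|G||w|$, and only the first term in $\|\cdot\|_G$ is active.

Write $z_2=(z_u,z_e,z_\omega,z_\xi,z_\eta)$, and likewise for $q_2$. Put $(\bar z_\omega,\bar z_\xi):=Q(z_{3,3},\dots,z_{3,n})$. The space $V$ splits orthogonally along three groups of coordinates:

- the *base* $(z_1,z_u,z_e,z_{3,1},z_{3,2})$,
- the *clock* $(z_\omega,\bar z_\omega)$,
- the *oscillators* $(z_\xi,z_\eta,\bar z_\xi)$.

Let $Z(\omega,\xi,c)$ be the point with base $z^{\mathrm b}:=(\hat t-(2\beta,0,\dots,0),1+\beta,0,1,1)$, clock $(\omega,\omega)$ and oscillators $(\xi,c,\xi)$. It is fixed by $T_G$ if and only if $(0,0,0,c)\in\partial G(0,\omega,\xi,0)$, and in that case $G(0,\omega,\xi,0)=0$. Under (10), every fixed point in $\Omega$ has this form, by the description of the solutions above and $A^{\mathrm T}q=0$. Nonexpansiveness and Theorem 4.1 now give:

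**(O)** If (10) holds and $T_G$ has a fixed point at distance less than $1/4$ from $z^1$, then the $T_G$-orbit of $z^1$ stays in $\Omega$. It is the sequence of Algorithm I, and it converges to some $Z(\omega,\xi,c)$.

For $R>0$ and $\Theta=\operatorname{diag}(\theta_j)\ge0$ define

$$\Gamma_{c,R,\Theta}(w):=\langle c,\eta\rangle+R\|\eta-\Theta\xi\|_1.$$

If $F=\Gamma_{c,R,\Theta}+\Phi(\omega)$ with $\Phi$ sublinear, the three groups evolve independently under $T_F$, as follows.

**Base.** It evolves by a nonexpansive map with fixed point $z^{\mathrm b}$, and $e=z_e$.

**Clock.** One step gives $z_\omega^+=(z_\omega+\bar z_\omega)/2$ and $\bar z_\omega^+=z_\omega^+-q_\omega$. Hence

$$z_\omega^{k+2}=z_\omega^{k+1}-q_\omega^k/2.\tag{11}$$

**Oscillators.** For the $j$-th triple define

$$\mathbf v_1:=\frac{(1,0,1)}{\sqrt2},\quad\mathbf n:=\frac{(-\theta_j,1,0)}{\sqrt{1+\theta_j^2}},\quad\sin\varphi_j:=\frac{\theta_j}{\sqrt{2(1+\theta_j^2)}},\quad\mathbf v_2:=\frac{\mathbf n+\sin\varphi_j\,\mathbf v_1}{\cos\varphi_j},$$

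with $\varphi_j\in[0,\pi/4)$. Complete $\mathbf v_1,\mathbf v_2$ to an orthonormal basis by $\mathbf v_3$, and write

$$(z_{\xi,j},z_{\eta,j}-c_j,\bar z_{\xi,j})=\operatorname{Re}\zeta_j\,\mathbf v_1+\operatorname{Im}\zeta_j\,\mathbf v_2+\sigma_j\mathbf v_3.$$

If $|\zeta_j|<R$, the proximal step projects this vector onto $\mathbf n^\perp$, so $\eta_j=\theta_j\xi_j$. The part of $V$ in this triple is spanned by $\mathbf v_1$, and $\mathbf n=-\sin\varphi_j\mathbf v_1+\cos\varphi_j\mathbf v_2$. One step is therefore (cf. [1])

$$\zeta_j\mapsto\cos\varphi_j\exp(-\mathrm i\varphi_j)\,\zeta_j,\qquad\sigma_j\mapsto0.\tag{12}$$

Moreover, $\mathbf v_2=(0,1,0)+O(\theta_j)$. If $\sigma_j=0$, then $\sqrt2\,\xi_j=\operatorname{Re}\zeta_j+O(\theta_j|\zeta_j|)$.

Finally, $T_Gz=T_Fz$ whenever $G=F$ near the proximal point of $F$ at $z$.

We call a polyhedral sublinear $G$ *admissible* if it has the following properties:

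- it satisfies (10);
- the $T_G$-orbit of $z^1$ converges to a point $Z(\omega,0,c)$ at distance less than $1/4$ from $z^1$;
- near $(0,\omega,0,0)$ we have $G=\Gamma_{c,R,\Theta}$ for some $R>0$ and $\Theta$ with all $\theta_j>0$.

For small $\varepsilon_0>0$, the function

$$G_0(w):=\varepsilon_0\big(\|\eta-\xi\|_1+\max\{|e|+|\omega_2|+\|\xi\|_1-\omega_1,\,0\}\big)$$

is admissible. Indeed, (10) is immediate. With $\omega^\circ:=(\sqrt{M+2},0)$, the fixed point $Z(\omega^\circ,0,0)$ has distance $\sqrt5\beta<1/4$ from $z^1$. For $F=\Gamma_{0,\varepsilon_0,I}$, the clock and the oscillators stay at rest along the $T_F$-orbit of $z^1$, and $|e|\le\sqrt5\beta$. So $G_0=F$ near all proximal points, and (O) applies.

### 5.2 Two Perturbation Steps

The first step makes the function independent of $\xi$ near the limit.

**Lemma 5.3.** *Let $G$ be admissible with limit $Z(\omega,0,c)$. For small $s>0$ put $R:=s^3$, $c':=c-\frac R41$ and $\Gamma':=\Gamma_{c',R,0}$. There is a polyhedral sublinear $G'\ge\Gamma'$ satisfying (10) such that, as $s\to0$:*

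*i) $|G'-G|=O(s)$.*

*ii) The $T_{G'}$-orbit of $z^1$ converges to a point $Z(\omega',\xi',c'')$ with $|\xi'|+|c''-c|=o(R)$. Its distance from $z^1$ is at most some $\varrho<1/4$ independent of $s$.*

*iii) $G'=\Gamma'$ on the ball of radius $s^{5/2}$ around $(0,\omega',0,0)$.*

*Proof.* Write $Z:=Z(\omega,0,c)$. Let $G=\Gamma:=\Gamma_{c,R_0,\Theta}$ on the ball $W$ of radius $\rho$ around $(0,\omega,0,0)$. Fix $U>0$ with $10U<\min\{\rho,R_0,1/4-|Z-z^1|\}$. Since $|\omega|>1$, there is a unit vector $g\in\mathbb R^2$ with $\langle g,\omega\rangle=U$. Let $\ell(w)$ be the inner product of $g$ with the $\omega$-component of $w$, and set

$$G':=\max\{G+s\ell,\ \Gamma'\}.$$

Since $(0,0,0,c)$ is a subgradient of the sublinear function $G$, we have $G(w)\ge\langle c,\eta\rangle$ everywhere. This gives i). The first two conditions in (10) are open, and the third follows from $G'\ge\Gamma'$.

1\. *A decoupled orbit.* Let $z^k$ be the $T_{G'}$-orbit of $z^1$. By Lemma A.3 there is a fixed $K$ with $|z^K-Z|\le U/10$ for all small $s$. Let $\tilde z^k$, $k\ge K$, be the orbit of $z^K$ under $T_F$, where $F:=\Gamma+\max\{s\ell,0\}$. Its base stays within $U/10$ of $z^{\mathrm b}$. By (12), its oscillators stay within $U/10$ of $(0,c,0)$ and approach this point geometrically, at a rate independent of $s$.

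By (11), the component of $\tilde z^k_\omega$ orthogonal to $g$ is constant for $k>K$. The numbers $a_k:=\langle g,\tilde z_\omega^k\rangle$ satisfy

$$a_{k+2}=a_{k+1}-\tfrac12\min\{\max\{a_k,0\},s\},\qquad a_K,a_{K+1}\in[0.9U,1.1U].$$

They decrease by $s/2$ per step until the first $k$ with $a_k\le s$. Then $a_k\in(s/2,s]$, and

$$a_{k+1}=a_k-\frac s2,\qquad a_{k+2}=\frac{a_k-s}2,\qquad a_{k+3}=a_{k+4}=\dots=-\frac s4.$$

The clock thus stops at $(\omega^*,\omega^*)$, where $\langle g,\omega^*\rangle=-s/4$ and $|\omega^*-\omega|\le1.2U$. All proximal points $\tilde w^k$ lie within $2U$ of the center of $W$.

For $K\le k\le K_1:=K+\lfloor U/s\rfloor$ we have $\ell(\tilde w^k)\ge U/4$. Hence $G+s\ell-\Gamma'\ge sU/4-O(s^3)>0$ at $\tilde w^k$, and $G'=F$ nearby. It follows that $z^{K_1}=\tilde z^{K_1}$. In particular, the oscillators of $z^{K_1}$ are within $O(\exp(-\delta/s))$ of $(0,c,0)$, for some $\delta>0$.

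2\. *Passing the kink.* Replace the oscillators of $z^{K_1}$ by $(0,c,0)$ and apply $T_F$ repeatedly. The base and the clock evolve as in $\tilde z^k$. All proximal points lie in $W$ and have $\xi=\eta=0$. At such points:

- $G+s\ell$ has value $s\ell$ and subgradient $(0,sg,0,c)$;
- $\Gamma'$ has value $0$ and subgradient $(0,0,0,c)$.

So the subgradients of $F$ used along this orbit are also subgradients of $G'$, and the orbit is a $T_{G'}$-orbit. For the same reason $Z(\omega^*,0,c)$ is fixed by $T_{G'}$. It lies within $2U$ of $Z$, so (O) applies.

By nonexpansiveness, the limit $Z(\omega',\xi',c'')$ of $z^k$ is within $O(\exp(-\delta/s))$ of $Z(\omega^*,0,c)$. This proves ii). On the ball in iii) we have $G+s\ell=-s^2/4+O(s^{5/2})$ and $\Gamma'=O(s^{5/2})$. This proves iii). ∎

The second step produces a late deviation of $\lambda_k$.

**Lemma 5.4.** *Let $G$ be admissible, $\varepsilon>0$ and $k_0\in\mathbb N$. There is an admissible $G''$ with $|G''-G|<\varepsilon$ for which (9) holds at some $k\ge k_0$.*

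*Proof.* Take $G'$ from Lemma 5.3 and put $\zeta_j:=\sqrt2\,\xi'_j+\mathrm i(c''_j-c'_j)$. Fix $s$ so small that

$$|G'-G|<\varepsilon/2,\qquad R/8\le|\zeta_j|\le R/2,\qquad2\sqrt M\,R<\min\{1/4-\varrho,\,s^{5/2}\}.$$

From now on constants may depend on $G'$, and the integer $N$ tends to infinity. With $\arg\zeta_j\in[0,2\pi)$, set

$$J:=N^{2M},\quad K:=\lceil(\log N)^2\rceil,\quad\kappa:=\frac{N^{-M/2-2}}{\log N},\quad\varphi_j:=\frac{2\pi N^{j-1}+\arg\zeta_j}J.$$

Let $\Theta$ be the matrix corresponding to these angles. Then $0<\theta_j=O(N^{-M-1})$. Define

$$\chi_h:=\sum_{j=1}^M(\cos\varphi_j)^h\cos(h\varphi_j-\arg\zeta_j).$$

Since $J\varphi_j^2=O(N^{-2})$ and $J\varphi_j-\arg\zeta_j\in2\pi\mathbb Z$, we have $\chi_J=M-O(N^{-2})$. Now put

$$\Lambda(w):=\kappa N^2\Big(\sum_{j=1}^M\frac{\sqrt2\,\xi_j}{|\zeta_j|}-(\chi_J-2N^{-2})\frac{\omega_1}{\omega_1'}\Big)-e,$$

$$G^\circ(w):=G'(e,\omega,\xi,\eta-\Theta\xi)+\langle c',\Theta\xi\rangle,\qquad G'':=G^\circ+\kappa\max\{\Lambda,0\}.$$

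The function $G''$ is polyhedral and sublinear, and $|G''-G'|=O(\kappa)$. With $\Gamma'':=\Gamma_{c',R,\Theta}$ we have $G''\ge G^\circ\ge\Gamma''$ everywhere. So (10) holds for large $N$. Moreover, $G^\circ=\Gamma''$ on the ball $W'$ of radius $s^{5/2}/2$ around $w^*:=(0,\omega',0,0)$.

1\. *Admissibility.* Since $\Lambda(w^*)<0$, the point $Z^*:=Z(\omega',0,c')$ is fixed by $T_{G''}$. It lies within $\sqrt MR/2$ of $Z(\omega',\xi',c'')$, so (O) applies.

Let $z^k$ be the $T_{G''}$-orbit of $z^1$. The $T_{G'}$-orbit converges linearly by Theorem 4.1 iii). Lemma A.3 and $M\ge5$ therefore give, for some $\delta>0$,

$$|z^K-Z(\omega',\xi',c'')|=O\big(\exp(-\delta K)+\sqrt{K\kappa}\big)=o(N^{-2}).\tag{13}$$

Hence $|z^k-Z^*|\le\sqrt MR$ for all $k\ge K$, and the proximal points $w^k$ lie in the interior of $W'$.

The limit $Z(\omega'',\xi'',c^\sharp)$ has distance less than $1/4$ from $z^1$. From $0=G''(0,\omega'',\xi'',0)\ge R\|\Theta\xi''\|_1$ we get $\xi''=0$. Thus $\Lambda<0$ and $G''=\Gamma''$ near $(0,\omega'',0,0)$. The fixed point condition then reads $\Theta(c^\sharp-c')=0$, so $c^\sharp=c'$. Hence $G''$ is admissible.

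2\. *The phases align rarely.* Let $\tilde z^K$ have base $z^{\mathrm b}$, clock $(\omega',\omega')$ and oscillator coordinates $\zeta_j$, $\sigma_j=0$, taken with respect to $c'$ and $\Theta$. It differs from $Z(\omega',\xi',c'')$ by $O(N^{-M-1})$.

Along its $T_{G^\circ}$-orbit $\tilde z^k$, the base and the clock are at rest, the oscillators follow (12), and the proximal points $\tilde w^k$ stay in $W'$. Therefore

$$\Lambda(\tilde w^{K+h})=\kappa N^2\big(\chi_h-\chi_J+2N^{-2}+O(N^{-M-1})\big).\tag{14}$$

Since $\chi_h\le M$, this is at most $C\kappa$. If it is positive, then $\chi_h\ge M-O(N^{-2})$. This forces

$$\operatorname{dist}(h\varphi_j-\arg\zeta_j,2\pi\mathbb Z)=O(1/N),\qquad j=1,\dots,M.$$

The $j$-th condition confines $h$ to intervals of length $O(JN^{-j})$ whose centers are at least $JN^{1-j}/2$ apart. An interval of length $O(JN^{1-j})$ meets only $O(1)$ of them. By induction on $j$, starting from $[0,J]$, the indices $h\le J$ satisfying all conditions lie in $O(1)$ intervals of length $O(JN^{-M})$. So (14) is positive for only $O(N^M)$ indices $h\le J$.

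On the other hand, consider the window

$$J-N^M/\log N\le h\le J.\tag{15}$$

There $(J-h)\varphi_j=O(1/(N\log N))$ for all $j$. Thus $\chi_h=\chi_J+o(N^{-2})$, and (14) equals $(2+o(1))\kappa$.

3\. *Comparison.* Apply Lemma A.3 to $G''$ and $G^\circ$, and sum over the steps. By (13) and part 2, uniformly for $K\le k\le K+J$,

$$|z^k-\tilde z^k|^2+|w^k-\tilde w^k|^2=o(N^{-4})+O(\kappa^2N^M)=o(N^{-4}).\tag{16}$$

Let $k=K+h$ with $h$ in (15). The linear function $\Lambda+e$ has coefficients $O(\kappa N^2)$, and $\tilde e^k=0$. Hence $\Lambda(w^k)+e^k=(2+o(1))\kappa$. If $e^k<\kappa$, then $\Lambda(w^k)>0$, and so $q_e^k=-\kappa$. In either case

$$\max\{|e^k|,|q_e^k|\}\ge\kappa.\tag{17}$$

4\. *The effect on the parameter.* Keep $k$ as in part 3 and drop it from the notation. By (7) and $M\ge5$, we have $r\le k^{-1/2}=o(\kappa)$. By (16), $\lambda=2\beta+o(1)$ and $t=\hat t+o(1)$. In particular, $D(b,t)=\tau$.

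Define $x$ by $Ax=Py$ and put $\delta:=x_2-1=o(1)$. Since $y=Ax+O(r)$, we have $t_i=1+\delta+O(r)$ for $i\ge2$. The function $\psi(t):=t-1-\log t$ satisfies $\psi(1)=\psi'(1)=0$, $\psi(\frac12)=\tau$ and $\psi'(\frac12)=-1$. So $\sum_i\psi(t_i)=\tau$ yields

$$t_1=\tfrac12+O(\delta^2+r^2),\qquad e=\delta+O(\delta^2+r).$$

The first two components of $A^{\mathrm T}q=O(r)$ are

$$\frac\lambda2\Big(1-\frac1{t_1}\Big)+\beta-q_e=O(r),\qquad\lambda\sum_{i\ge2}\Big(1-\frac1{t_i}\Big)+q_e=O(r).$$

It follows that

$$q_e=-(n-1)\lambda\delta+O(\delta^2+r),\qquad\lambda-\hat\lambda=2(n-1)\lambda\delta+O(\delta^2+r).$$

Hence $|e|+|q_e|\le C(|\lambda-\hat\lambda|+r)$. With (17), we obtain $|\lambda-\hat\lambda|\ge\kappa/C'$ throughout the window.

Finally, take $k:=K+J$. Then $\kappa\ge k^{-1/4-1/M}/\log k$ and $\sqrt k/\log k\le N^M/\log N$. So (9) holds for all large $N$. ∎

### 5.3 Proof of Theorem 5.1

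Starting from $G_0$, we choose admissible functions $G_j$, indices $k_j\ge j$, and nested closed balls $\mathcal B_j$ around $G_j$ whose radii tend to zero. We require that every sublinear $G\in\mathcal B_j$ satisfies the first two conditions in (10). For $j\ge1$ we also require that its $T_G$-orbit of $z^1$ satisfies (9) at $k=k_j$.

These requirements are open. Indeed, $\hat\lambda=2\beta$ is fixed, and each $\lambda(z^i)$ depends continuously on $G$ by Lemmas 2.1 and A.3. Lemma 5.4 supplies $G_{j+1}$ in the interior of $\mathcal B_j$, so the construction can be continued indefinitely.

The limit $G$ of the $G_j$ is sublinear, lies in every $\mathcal B_j$, and satisfies (10). Its orbit is the pointwise limit of orbits in $\Omega$. It therefore lies in $\Omega$ and is the sequence of Algorithm I for $\|\cdot\|_G$. Thus (9) holds at every $k_j$.

Up to logarithmic factors, the sum of $|\lambda_i-\hat\lambda|^p$ over the window in (9) is at least $k^{1/2-p(1/4+1/M)}$. This is unbounded if $p<2M/(M+4)=2-8/n$. ∎

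## 6 Summary and Conclusions

Under (3), the ADMM recovers the regularization parameter for arbitrary nonnegative data and arbitrary operators. On each problem the error decays at an exponent strictly above $1/4$, but no exponent above $1/4$ is valid in all dimensions. Likewise, the summability exponent $2$ cannot be lowered independently of the dimension. The running mean of the $\lambda_k$ costs almost nothing and always has error $o(k^{-1/2})$. By Theorem 5.1, this guarantee fails for $\lambda_k$ itself.

The following questions remain open:

- Corollary 5.2 determines the order of $\alpha_n-1/4$, but not its constant.
- The norm in Theorem 5.1 is specially constructed. We prove no lower bound for isotropic total variation, which is covered by Theorem 4.1 i) and ii). The anisotropic version is covered by iii).
- Our constants depend on the problem, and we assume exact projections. It would be useful to have explicit constants and to allow inexact Newton iterations.

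## A Appendix: Auxiliary Lemmata

**Lemma A.1.** *For any decomposition $z=y+q$, put $z^+:=Py+P^\perp q$ and $z^-:=z-z^+$. If $\Delta$ denotes differences between two such decompositions, then*

$$|\Delta z^+|^2+|\Delta z^-|^2=|\Delta y|^2+|\Delta q|^2=|\Delta z|^2-2\langle\Delta y,\Delta q\rangle,$$

$$\langle\Delta y,\Delta q\rangle=\langle\Delta z^+,\Delta z^-\rangle.$$

*Proof.* We have $z^-=P^\perp y+Pq$. Expand, using that $P$ and $P^\perp$ have orthogonal ranges. ∎

The next lemma is due to Robinson [9].

**Lemma A.2.** *Let $\mathcal M$ be a set-valued map between Euclidean spaces whose graph is a finite union of convex polyhedra, with $\mathcal M(0)\ne\emptyset$. There is $C>0$ such that $\operatorname{dist}(a,\mathcal M(0))\le C|h|$ for all sufficiently small $h$ and all $a\in\mathcal M(h)$.*

**Lemma A.3.** *In the setting of Section 5, let $G,\tilde G$ be sublinear, with proximal points $w,\tilde w$ at $z,\tilde z$. Then*

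$$\max\{|T_Gz-T_{\tilde G}\tilde z|^2,\ |w-\tilde w|^2\}\le|z-\tilde z|^2+2(G-\tilde G)(\tilde w)-2(G-\tilde G)(w).$$

*Suppose that $|G|,|\tilde G|\le1$ and that the $T_{\tilde G}$-orbit of $z^1$ lies in $\Omega$. Then the $k$-th points of the two orbits of $z^1$ have squared distance at most $Ck|G-\tilde G|$, provided this bound is at most $1$. Here $C$ depends only on $n$.*

*Proof.* Add the subgradient inequalities for $G$ at $w$ and for $\tilde G$ at $\tilde w$, and use monotonicity in the remaining coordinates. This gives

$$\langle\Delta y,\Delta q\rangle\ge(G-\tilde G)(w)-(G-\tilde G)(\tilde w).$$

Lemma A.1 yields the first claim. The second follows by induction on $k$, using $|w|\le|z|+|G|$ and the same bound for $\tilde w$. ∎

## References

[1] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185:63–79, 2014.

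[2] M. Bertero, P. Boccacci, G. Talenti, R. Zanella, and L. Zanni. A discrepancy principle for Poisson data. *Inverse Problems*, 26:105004, 2010.

[3] M. Carlavan and L. Blanc-Féraud. Sparse Poisson noisy image deblurring. *IEEE Transactions on Image Processing*, 21(4):1834–1846, 2012.

[4] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

[5] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, pages 115–163. Springer, 2016.

[6] D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Mathematics of Operations Research*, 42(3):783–805, 2017. Numbering as in arXiv:1407.5210.

[7] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.

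[8] Z.-Q. Luo and P. Tseng. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM Journal on Control and Optimization*, 30(2):408–425, 1992.

[9] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] T. Teuber, G. Steidl, and R. H. Chan. Minimization and parameter estimation for seminorm regularization models with I-divergence constraints. *Inverse Problems*, 29:035007, 2013. Numbering as in the preprint of November 26, 2012.

[12] M. Zamani, H. Abbaszadehpeivasti, and E. de Klerk. The exact worst-case convergence rate of the alternating direction method of multipliers. arXiv:2206.09865, 2022.

[13] L. Zanni, A. Benfenati, M. Bertero, and V. Ruggiero. Numerical methods for parameter estimation in Poisson data inversion. *Journal of Mathematical Imaging and Vision*, 52:397–413, 2015.
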